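\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\sT}{\mathsf T}
\newcommand{\sS}{\mathsf S}
\newcommand{\sD}{\mathsf D}
\newcommand{\sA}{\mathsf A}
\DeclareMathOperator{\osc}{osc}
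\DeclareMathOperator{\err}{err}

\title{\bfseries Tradable It\^o Signatures Are Generically Incomplete:\\
Hedging Floors in Uniformly Elliptic Markets\\ with Three or More Assets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It\^o-signature hedging approximates a payoff by a linear combination of iterated It\^o integrals of prices and time, each of which can be traded. For Brownian prices, the mean-square error can be made arbitrarily small. We show that with three or more assets this behavior is exceptional. Fix $p>1$ and $T_0>0$, and consider the bounded, uniformly continuous, uniformly elliptic local covariance functions under the supremum norm. For an open and dense set of them, every single-asset European call with maturity at least $T_0$ has a positive $L^p$ hedging error that no signature depth and no deterministic trading grid can remove. Yet these markets are complete, and their Stratonovich signature is dense in $L^p$. The obstruction is a loop of volatility spillovers among three assets, which may be arbitrarily weak. In an explicit smooth model with such a loop, started at its center, the smallest achievable mean-square error for an at-the-money call is of exact order $T^{5/2}$ as the maturity $T$ tends to zero. In particular, a martingale diffusion with smooth, bounded, uniformly elliptic coefficients need not have a chaos expansion in its own iterated integrals.
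\end{abstract}

\noindent\textbf{Keywords:} It\^o signature, Dynamic hedging, Universal approximation, Chaotic representation property, Local volatility.

\smallskip
\noindent\textbf{JEL Classification:} G13; C02; C65.

\section{Introduction}

\paragraph{Hedging with Tradable Features.}
A hedge can be learned by linear regression when the regressors are themselves trading gains. \citet{GWZ} show that the discretized It\^o signature of prices and time is such a family. Regressing a payoff on its coordinates produces a self-financing strategy, with no model to calibrate and no conditional expectation to estimate. Whether this procedure is consistent depends on an approximation question: does the best hedging error tend to zero as the depth grows and the trading grid is refined?

\paragraph{The Question beyond Constant Volatility.}
For Brownian prices the answer is yes, by the chaos expansion of \citet{Ito}. The hedging guarantees of \citet[Theorems 5 and 7]{GWZ} also assume a constant diffusion matrix. For a class of state-dependent volatilities, those authors obtain approximation by the signature of a transformed process, which in general is not a traded price. They leave open whether the results extend beyond constant volatility with the original assets alone.

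There are good reasons to expect an extension. A nondegenerate local volatility market is complete, so every payoff is a constant plus a stochastic integral. The integrand can be represented in the same way, and repeating the step formally produces a series of iterated integrals. If the coefficients are bounded, prices have Gaussian tails, so there is no moment problem either.

\paragraph{Our Work.}
We prove that the extension is false with three or more assets, and that failure is typical among uniformly elliptic local volatility models. The cause is feedback. Suppose that the variance of asset 1 rises after a certain move in asset 2, that of asset 2 after a move in asset 3, and that of asset 3 after a move in asset 1. Under a precise version of this condition, signature portfolios have a finite price resolution that does not improve with depth. They cannot resolve the kink of a call.

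\paragraph{Main Results.}
The following results concern $d\ge3$ assets with bounded, uniformly elliptic covariance, and errors in $L^p$ with $1<p<\infty$.
\begin{enumerate}
\item We give a local condition on the covariance that forces a lower bound on the hedging error, uniformly over depths, deterministic grids and coefficients. The condition tolerates small perturbations and does not require Markov prices (Theorem~\ref{thm:loop}).
\item For given $p$ and $T_0$, there is a set of uniformly continuous local covariance functions, open and dense in the supremum norm, for which no single-asset call with maturity at least $T_0$ can be approximated. This holds for every strike, initial price and bounded drift (Theorem~\ref{thm:generic} and Corollary~\ref{cor:crp}).
\item In an explicit smooth model started at the center of the loop, the irreducible mean-square error of a short-dated at-the-money call has exact order $T^{5/2}$. For certain bounded smooth payoffs, signature hedging asymptotically removes none of the risk (Theorem~\ref{thm:size}). If only one of the three spillovers is kept, universality in $L^2$ is restored (Proposition~\ref{prop:oneway}).
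\end{enumerate}

\paragraph{Related Literature.}
Universality of the Stratonovich signature comes from its algebra structure \citep{CGS}, and it underlies the hedging method of \citet{LNP}. Recent work gives global approximation theorems \citep{CP} and rates for smooth functionals of diffusions \citep{HSSWZ}. For the It\^o signature, \citet{HBS} use polynomial functionals, and \citet{CKP} add the quadratic covariations to the path. In both cases the enlarged features are no longer given as gains from trading the underlying assets. We study the linear span without any enlargement, which is the object used by \citet{GWZ}.

For a martingale, density of its own iterated integrals in $L^2$ is called the chaotic representation property. It has mostly been studied when the predictable bracket is deterministic \citep{Emery,DE}, which for continuous martingales is the Gaussian case. Expansions of a diffusion in its driving Brownian motion \citep{VK} answer a different question, since trading that Brownian motion requires knowledge of the volatility. \citet{CK} develop Taylor-type expansions for functionals of continuous martingales. We are not aware of an earlier published example of a smooth, uniformly elliptic martingale diffusion without the chaotic representation property, or of a genericity result of this kind.

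Our proof borrows from control theory. Alternating exact control of low modes with dissipation of high modes on dyadic time intervals is the strategy of \citet{LR} for the heat equation. Passing an oscillation from one direction to another at increasing frequency recalls the non-uniqueness examples of \citet{Plis} and \citet{Miller}. Splitting a diffusion into a Brownian part and extra noise is a standard comparison device.

\paragraph{Outline.}
Section~\ref{sec:setup} defines the markets and portfolios. Section~\ref{sec:fail} states the obstruction and its genericity. Section~\ref{sec:size} quantifies the error in an example, and Section~\ref{sec:conclusion} concludes. The proofs are collected in Appendix~\ref{app}.

\section{It\^o-Signature Portfolios and the Hedging Floor}\label{sec:setup}

This section introduces a class of portfolios that contains every linear It\^o-signature hedge. A lower bound for this class therefore applies to continuous and discrete trading alike.

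\subsection{Asset Dynamics}

We work on a filtered probability space $(\Omega,\cF,\{\cF_t\},\PP)$ satisfying the usual conditions. Symmetric matrices carry the positive semidefinite order and the operator norm. The standard basis of $\R^d$ is $e_1,\dots,e_d$.

\begin{assumption}[Bounded, uniformly elliptic market]\label{ass:market}
The discounted prices satisfy $\dd X_t=b_t\,\dd t+\dd M_t$ and $X_0=x_0\in\R^d$. Here $b$ is bounded and predictable, and $M$ is a continuous martingale with $\dd\langle M\rangle_t=\alpha_t\,\dd t$. The predictable process $\alpha$ satisfies $\Lambda^{-1}I\le\alpha_t\le\Lambda I$ for a constant $\Lambda\ge1$.
\end{assumption}

The market is \emph{driftless} if $b=0$. Let $\mathcal A$ be the set of bounded, uniformly continuous maps $a$ from $\R^d$ to the symmetric $d\times d$ matrices whose smallest eigenvalue is bounded below by a positive constant. We give $\mathcal A$ the supremum norm. A market \emph{has local covariance} $a$ if $\alpha_t=a(X_t)$.

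\subsection{Signature Portfolios}

Let $\tilde X_t=(X_t,t)$. For a word $\Gamma=(i_1,\dots,i_m)$ in $\{1,\dots,d+1\}$, the It\^o-signature coordinate is
\[
S(\tilde X)^{\Gamma,\mathrm I}_T=\int_{0<t_1<\dots<t_m<T}\dd\tilde X^{i_1}_{t_1}\cdots\dd\tilde X^{i_m}_{t_m}.
\]
Its discrete version on a deterministic partition replaces each integral by a left-point sum.

\begin{definition}[Portfolios and hedging floor]
Let $\cH_m(T)$ be the real linear span of the constants and the integrals
\[
\int_{0<t_1<\dots<t_n<T}\bigl(f_1(t_1)\cdot\dd X_{t_1}\bigr)\cdots\bigl(f_n(t_n)\cdot\dd X_{t_n}\bigr),\qquad 1\le n\le m,
\]
where $f_1,\dots,f_n:[0,T]\to\R^d$ are bounded, Borel and deterministic. Put $\cH(T)=\bigcup_m\cH_m(T)$. The \emph{hedging floor} of a payoff $F$ with maturity $T$ is
\[
\err_p(F)=\inf_{H\in\cH(T)}\|F-H\|_{L^p(\PP)}.
\]
\end{definition}

Every signature coordinate of length at most $m$ lies in $\cH_m(T)$. In the continuous case, integrating out the time letters leaves a polynomial kernel, and all polynomial kernels are linear combinations of those obtained in this way. In the discrete case, the coordinate is a deterministic linear combination of products of price increments over disjoint intervals, which corresponds to step functions $f_l$.

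Hence $\err_2(F)^2$ is a lower bound for the oracle error $\mathcal E_{\mathrm{or}}(m,\pi_n)$ of \citet{GWZ}, for all $m$ and $\pi_n$. It also bounds the out-of-sample error of any coefficients fitted on independent data. Conversely, in a driftless market the It\^o isometry and the density of polynomials show that the continuous signature spans an $L^2$-dense subspace of $\cH(T)$.

The next statement collects standard facts. It shows that a positive floor cannot be attributed to market incompleteness or to heavy tails. We write $\cF^X_T$ for the completed $\sigma$-field generated by the prices up to $T$.

\begin{proposition}[Completeness and Stratonovich universality]\label{prop:standard}
Let Assumption~\ref{ass:market} hold.
\begin{enumerate}[label=(\roman*)]
\item If the market is driftless with local covariance $a\in\mathcal A$, then every $F\in L^2(\cF^X_T)$ equals $\E F+\int_0^T\vartheta_t\cdot\dd X_t$ for a square-integrable predictable $\vartheta$.
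\item The Stratonovich signature of $\tilde X$ spans a dense subspace of $L^p(\cF^X_T)$ for every $1\le p<\infty$.
\end{enumerate}
\end{proposition}

\section{Volatility Loops and the Failure of Universal Approximation}\label{sec:fail}

From now on $d\ge3$. We first describe a local pattern that obstructs approximation. We then show that a typical covariance function contains small copies of it.

\subsection{The Loop Condition}

Indices in $\{1,2,3\}$ are read modulo $3$. For $j=1,2,3$, define the regions
\[
U_j=\bigl\{x:\ x^{j+1}>\tfrac12,\ |x^{j+2}|<\tfrac14\bigr\},\qquad
V_j=\bigl\{x:\ x^{j+1}\ge\tfrac34,\ |x^{j+2}|\le\tfrac18\bigr\}\subset U_j .
\]
Prices are measured from a reference level. Thus, in $U_j$, asset $j+1$ has risen while asset $j+2$ has barely moved. The three sets $U_j$ are disjoint, and membership in $U_j$ does not depend on $x^j$.

\begin{assumption}[Volatility loop with parameters $(\eta,\varepsilon,R)$]\label{ass:loop}
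For almost every $(t,\omega)$ with $|X_t|\le R$, and for $j=1,2,3$,
\[
\alpha_t\ge I,\qquad
\alpha_t^{jj}\le1+\varepsilon\ \text{ if }X_t\notin U_j,\qquad
\alpha_t\ge I+\eta\,e_je_j^\top\ \text{ if }X_t\in V_j .
\]
\end{assumption}

\begin{example}[A smooth loop]\label{ex:loop}
Take smooth functions $\varphi,\psi:\R\to[0,1]$. Let $\varphi=0$ on $(-\infty,\frac12]$ and $\varphi=1$ on $[\frac34,\infty)$. Let $\psi=1$ on $[-\frac18,\frac18]$ and $\psi=0$ outside $(-\frac14,\frac14)$. For $\eta\in(0,1]$ and a Brownian motion $W$, set
\begin{equation}\label{eq:example}
a_\eta(x)=I+\eta\sum_{j=1}^3\varphi(x^{j+1})\psi(x^{j+2})\,e_je_j^\top,
\qquad \dd X_t=a_\eta(X_t)^{1/2}\,\dd W_t .
\end{equation}
Assumption~\ref{ass:market} holds with $\Lambda=2$, and Assumption~\ref{ass:loop} holds with $\varepsilon=0$ and every $R$. The diffusion matrix has bounded derivatives of all orders, so the Lipschitz and growth conditions of \citet{GWZ} are satisfied. As $\eta\to0$, it converges uniformly to the identity, together with all derivatives.
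\end{example}

\subsection{The Obstruction Theorem: Signature Portfolios Have Finite Resolution}

\begin{theorem}[Obstruction from a volatility loop]\label{thm:loop}
Fix $d\ge3$, $p\in(1,\infty)$, $\Lambda\ge1$ and $\eta\in(0,1]$. There are positive constants $R,\Xi,\delta_*,c,C$, depending only on these parameters, with the following property. Let $0<\delta\le\delta_*$ and $T\ge2\delta$. Let $X$ be a driftless market satisfying Assumption~\ref{ass:market}, and Assumption~\ref{ass:loop} with parameters $(\eta,\delta^7,R)$. Suppose that the event $A=\{|X_{T-2\delta}|\le\sqrt\delta\}$ has positive probability, which is automatic if $T>2\delta$. Then every $H\in\cH(T)$ satisfies
\begin{equation}\label{eq:resolution}
\bigl|\E\bigl[He^{\ii\xi X^1_T}\,\big|\,A\bigr]\bigr|\le C\delta^3\,\E\bigl[|H|^p\,\big|\,A\bigr]^{1/p}
\qquad\text{for }\ \Xi/\delta\le\xi\le2\Xi/\delta .
\end{equation}
Moreover,
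\begin{equation}\label{eq:floor}
\err_p\bigl((X^1_T-K)^+\bigr)\ge c\,\delta^{1+1/(2p)}\,\PP(A)^{1/p}\qquad\text{for }|K|\le\sqrt\delta .
\end{equation}
\end{theorem}

The constants do not depend on the depth of $H$. For Brownian prices, a sufficiently deep signature reproduces any given frequency $\xi$. By \eqref{eq:resolution}, a loop makes portfolios of all depths nearly orthogonal, on $A$, to a whole band of frequencies. The kink of a call has a component in that band, and this gives \eqref{eq:floor}.

The proof constructs random variables orthogonal to $\cH_m(T)$, with bounds uniform in $m$. If the prices are given a deterministic drift, the expected value of a signature portfolio is a polynomial in that drift and does not depend on the volatility. A rapidly oscillating test of asset 1 becomes exponentially small in $V_1$, where extra noise smooths it. Polynomial extrapolation in the drift lets us move asset 2 beforehand, so that the test takes place in $V_1$. This leaves a remainder that oscillates in asset 2 on an earlier, shorter interval. We treat the remainder by moving asset 3 still earlier, and continue around the loop. Each gain outweighs the cost of the next move, while the remainders annihilate polynomials of higher and higher degree. With three assets, the extra noise in each region acts along that region and never carries the prices into the other two.

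\subsection{Generic Failure in Local Volatility Markets}

The class $\cH(T)$ is preserved by invertible affine changes of the prices and by rescaling time. A weak loop can therefore be inserted at a small scale into any covariance function in $\mathcal A$. Since Theorem~\ref{thm:loop} allows $\varepsilon>0$, the loop survives perturbation. This leads to the main result.

\begin{theorem}[Generic failure of It\^o-signature hedging]\label{thm:generic}
Let $d\ge3$, $p\in(1,\infty)$ and $T_0>0$. There is an open and dense set $\mathcal G_{p,T_0}\subset\mathcal A$ such that every market satisfying Assumption~\ref{ass:market} with local covariance $a\in\mathcal G_{p,T_0}$ has
\[
\err_p\bigl((X^j_T-K)^+\bigr)>0\qquad\text{for all }j\in\{1,\dots,d\},\ K\in\R,\ T\ge T_0 .
\]
Moreover, for each $a\in\mathcal G_{p,T_0}$ there is $\gamma>0$ such that the conclusion holds for every market satisfying Assumption~\ref{ass:market} with $|\alpha_t-a(X_t)|\le\gamma$, whether or not it is Markov.
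\end{theorem}

The initial price and the bounded drift are arbitrary. By put--call parity, puts have the same floors as calls. Since $\mathcal G_{p,T_0}$ is open, mollification shows that its smooth members with bounded derivatives are also dense in $\mathcal A$. The failure is thus not an effect of rough coefficients. In particular, for each maturity, the covariance functions for which the It\^o signature is universal in $L^p$ form a nowhere dense set.

\begin{corollary}[Predictable representation without chaotic representation]\label{cor:crp}
Let $d\ge3$. There is a dense $G_\delta$ subset of $\mathcal A$ on which all single-asset calls have positive floors, for all $p\in(1,\infty)$ and all $T>0$. In a driftless market with such a local covariance, every maturity admits a nonzero payoff in $L^2(\cF^X_T)$ that can be replicated exactly but is orthogonal to all of $\cH(T)$.
\end{corollary}

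For such a payoff, the population least-squares hedge is zero at every depth and on every deterministic grid, although a perfect hedge exists.

\section{Size of the Mean-Square Hedging Floor}\label{sec:size}

Start the model of Example~\ref{ex:loop} at the origin. Up to a short maturity $T$, its prices coincide with Brownian motion except on an event of probability $O(e^{-c/T})$. One might therefore expect an exponentially small floor. In fact it is polynomial in $T$.

\begin{theorem}[Exact order of the floor]\label{thm:size}
Let $X$ follow \eqref{eq:example} with $d\ge3$ and $\eta\in(0,1]$.
\begin{enumerate}[label=(\roman*)]
\item For every $x_0\in\R^d$, $T>0$ and $p\in(1,\infty)$, we have $\err_p((X^1_T)^+)>0$.
\item If $x_0=0$, there are $c,C,T_*>0$ such that
\[
c\,T^{5/2}\le\inf_{H\in\cH(T)}\E\bigl|(X^1_T)^+-H\bigr|^2\le C\,T^{5/2},\qquad 0<T\le T_* .
\]
The upper bound is achieved by a continuous signature portfolio of depth at most $1/T$.
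\item If $x_0=0$, there is $\kappa>0$ such that the payoffs $F_T=\cos(\kappa X^1_T/T)$ satisfy $\E F_T^2\to\frac12$ and $\err_2(F_T)^2\to\frac12$ as $T\to0$.
\end{enumerate}
\end{theorem}

For Brownian prices, depth $m$ hedges this call with mean-square error $O(Tm^{-3/2})$. With a loop, that improvement stops at a depth of order $1/T$, and all further levels together gain at most a constant factor. The constants are not optimized, and we make no claim about the numerical size of the floor in calibrated models.

The last result shows that state dependence alone does not cause the failure.

\begin{proposition}[A one-way spillover preserves universality]\label{prop:oneway}
If only the term $j=1$ is kept in the sum in \eqref{eq:example}, then $\cH(T)$ is dense in $L^2(\cF^X_T)$ for every $x_0$ and $T$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

With three or more assets, market completeness and smooth bounded coefficients do not make linear It\^o-signature hedging consistent. For an open and dense set of uniformly elliptic local covariance functions, even European calls retain a positive error. A general consistency theorem must therefore restrict the volatility structure, enlarge the class of strategies, or weaken the error criterion.

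Our argument leaves several cases untouched. It says nothing about one or two assets, since in the plane the regions carrying extra noise would intersect. It does not cover $p=1$, or covariances that are unbounded or degenerate, such as that of geometric Brownian motion. Finally, density in Theorem~\ref{thm:generic} refers to the supremum norm. We do not know whether it holds in a norm that also controls derivatives uniformly.

\appendix
\numberwithin{equation}{section}
\section{Lemmas and Proofs}\label{app}

\subsection{Lemmas}

In this subsection $X$ is a driftless market, whose initial value may be random. We write $\|\cdot\|_r$ for the $L^r$ norm. We use two standard estimates for continuous martingales started at zero. If $M$ is real and $\langle M\rangle_t\le\nu$, then
\begin{equation}\label{eq:tail}
\PP\Bigl(\sup_{s\le t}|M_s|\ge x\Bigr)\le2e^{-x^2/(2\nu)} .
\end{equation}
If $M=M'+\ii M''$ with $\langle M'\rangle_t\le\nu'$ and $\langle M''\rangle_t\le\nu''$, then its stochastic exponential satisfies $|\cE(M)|=\cE(M')e^{\langle M''\rangle/2}$. Consequently,
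\begin{equation}\label{eq:expmom}
\|\cE(M)_t\|_r\le e^{r(\nu'+\nu'')/2},\qquad r\ge1 .
\end{equation}

A \emph{control} is a deterministic step function $u$ with values in $\mathbb C^d$ and bounded support. Put $\|u\|^2=\int|u|^2\,\dd t$. With the dot product extended bilinearly, define
\[
\cE^X(u)=\exp\Bigl(\int(\alpha_t^{-1}u_t)\cdot\dd X_t-\frac12\int u_t\cdot\alpha_t^{-1}u_t\,\dd t\Bigr).
\]
For real $u$, this is the Girsanov density that gives $X$ the drift $u$. We use the same notation for other martingales, each with its own covariance.

A \emph{mixture} is a finitely supported complex measure $\mu$ on controls. We write $|\mu|$ for its total variation and $[u]$ for a unit point mass, and we set $\cE^X(\mu)=\int\cE^X(u)\,\mu(\dd u)$. Convolution is determined by $[u]*[v]=[u+v]$. If the controls of $\mu$ and $\mu'$ live on disjoint time intervals, then $\cE^X(\mu*\mu')=\cE^X(\mu)\cE^X(\mu')$.

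\begin{lemma}[Deterministic drifts]\label{lem:drift}
Let $u,v$ be controls vanishing outside $(s,T]$, and let $r\ge1$.
\begin{enumerate}[label=(\roman*)]
\item $\|\cE^X(u)\|_r\le e^{r\Lambda\|u\|^2/2}$.
\item If $H\in\cH_m(T)$, then $y\mapsto\E[H\cE^X(u+yv)\mid\cF_s]$ is a polynomial of degree at most $m$.
\item Let $B$ be a standard Brownian motion, let $v$ be real, and put $h_t=\int_0^tv$. If $\cE^B(\mu)=\Phi(B)$, where $\Phi$ is the path functional given by the defining formula, then $\cE^B(\mu*[v])=\cE^B(v)\Phi(B-h)$. For any measurable functional $\Phi$,
\[
\|\cE^B(v)\Phi(B-h)\|_r\le e^{r\|v\|^2}\|\Phi(B)\|_{2r}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is \eqref{eq:expmom}. For (ii), let $J^0=1$ and $J^n_t=\int_0^tJ^{n-1}f_n\cdot\dd X$, and put $Z_t=\cE^X(u\one_{[0,t]})$. These processes have moments of all orders, and $\dd\langle J^n,Z\rangle_t=J^{n-1}_tZ_t\,f_n(t)\cdot u_t\,\dd t$. Hence
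\[
\E[J^n_tZ_t\mid\cF_s]=J^n_s+\int_s^t f_n(t')\cdot u_{t'}\;\E[J^{n-1}_{t'}Z_{t'}\mid\cF_s]\,\dd t' .
\]
Replace $u$ by $u+yv$ and use induction on $n$.

The identity in (iii) follows by expanding the exponent. Under the measure $\cE^B(v)\PP$, the process $B-h$ is a Brownian motion. Cauchy--Schwarz under that measure gives
\[
\E\bigl[\cE^B(v)^r|\Phi(B-h)|^r\bigr]\le\bigl(\E[\cE^B(v)^{2r-1}]\bigr)^{1/2}\|\Phi(B)\|_{2r}^r\le e^{r^2\|v\|^2}\|\Phi(B)\|_{2r}^r.\qedhere
\]
\end{proof}

\begin{lemma}[Comparison with a Gaussian martingale]\label{lem:couple}
Let $\Sigma_t$ be deterministic, piecewise constant and positive definite. Extend the probability space by an independent Brownian motion, and keep the notation $\cF$ for the original $\sigma$-field. There is a continuous martingale $B^\Sigma$, started at zero, with $\dd\langle B^\Sigma\rangle_t=\Sigma_t\,\dd t$, such that for every mixture $\mu$ living on $[0,t]$,
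\[
\cE^X(\mu)=\E\bigl[\cE^{B^\Sigma}(\mu)\,\big|\,\cF\bigr]\quad\text{on the event }\{\alpha_s\ge\Sigma_s\text{ for a.e. }s\le t\}.
\]
In particular, $\|\cE^X(\mu)\one_E\|_r\le\|\cE^{B^\Sigma}(\mu)\one_E\|_r$ for $r\ge1$ and every $E\in\cF$ contained in that event. For $\Sigma=I$, the martingale $N=X-X_0-B^I$ has covariance density $\alpha_t+I-2\cdot\one_{\{\alpha_t\ge I\}}I$.
\end{lemma}

\begin{proof}
Let $W'$ be the additional Brownian motion and let $\chi_t=\one_{\{\alpha_t\ge\Sigma_t\}}$. Define
\[
\dd B^\Sigma=\chi\,\Sigma\alpha^{-1}\,\dd X+\bigl(\Sigma-\chi\,\Sigma\alpha^{-1}\Sigma\bigr)^{1/2}\,\dd W'.
\]
The square root exists because $\alpha\ge\Sigma$ implies $\alpha^{-1}\le\Sigma^{-1}$. The stated covariances follow by direct computation. The two integrals are orthogonal, so $\cE^{B^\Sigma}(u)$ is the product of $\cE(\int\chi\,\alpha^{-1}u\cdot\dd X)$ and a stochastic exponential driven by $W'$. The latter has a bounded $\cF$-measurable integrand, and so has conditional mean one given $\cF$. The former equals $\cE^X(u)$ on the stated event. Linearity and the conditional Jensen inequality complete the proof.
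\end{proof}

By L\'evy's characterization, $B^\Sigma$ has independent Gaussian increments and is independent of $\cF_0$. For a path $\omega$ and an interval $J$ with left endpoint $s$, put
\[
\osc_J(\omega)=\max_{j\le3}\ \sup_{t\in J}|\omega^j_t-\omega^j_s| .
\]

\begin{lemma}[Cutoffs with bounded frequencies]\label{lem:tube}
Given $\beta\in(0,1)$ and $M\ge1$, there are $C_0,c_0>0$ with the following property. For every interval $J$ of length $\delta\le1$ there is a functional
\[
\Psi(\omega)=\sum_\theta c_\theta\exp\Bigl(\ii\int_J\theta\cdot\dd\omega\Bigr),\qquad 0\le\Psi\le1,\qquad \sum_\theta|c_\theta|\le e^{C_0/\delta},
\]
where the sum runs over finitely many real step functions with $\sup|\theta|\le C_0/\delta$. For a standard Brownian motion $B$, it satisfies
\[
\E\bigl[\Psi(B)\one_{\{\osc_J(B)>2\beta\}}\bigr]\le C_0e^{-M/\delta},\qquad \E[1-\Psi(B)]\le C_0e^{-c_0/\delta}.
\]
\end{lemma}

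\begin{proof}
Choose $D\ge1$ with $\pi^2D^2\ge2M$, and an integer $Q$ with $\beta^2Q\ge2M$. The even function $f(x)=\sin^2(x/(2D))$ increases on $[0,\pi D]$. Let $f_0$ be the midpoint of $f(\beta/2)$ and $f(\beta)$, and let $\gamma>0$ be half their difference. Put $n=\lceil M/(2\gamma^2\delta)\rceil$ and
\[
\chi(x)=\sum_{0\le l\le nf_0}\binom nl f(x)^l(1-f(x))^{n-l}.
\]
This is a trigonometric polynomial with frequencies $l/D$, $|l|\le n$. It takes values in $[0,1]$, so its Fourier coefficients have modulus at most one. Each one-sided deviation of size $\gamma$ of a binomial proportion has probability at most $e^{-2n\gamma^2}$ \citep{Hoeffding}. Hence $1-\chi(x)\le e^{-M/\delta}$ for $|x|\le\beta/2$, and $\chi(x)\le e^{-M/\delta}$ for $\beta\le|x|\le\pi D$.

Divide $J$ into $Q$ equal parts by points $s_0<\dots<s_Q$, and set
\[
\Psi(\omega)=\prod_{l=1}^Q\prod_{j=1}^3\chi(\omega^j_{s_l}-\omega^j_{s_0}).
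\]
Expanding the product gives the stated form, with $|\theta|\le\sqrt3\,Qn/D$ and $\sum|c_\theta|\le(2n+1)^{3Q}$.

Suppose that $\osc_J(B)>2\beta$. Then either $\osc_J(B)>\pi D$, or the oscillation on one of the $Q$ parts exceeds $\beta$, or some argument of $\chi$ has modulus in $[\beta,\pi D]$. By \eqref{eq:tail}, the first two cases have total probability at most $(6+6Q)e^{-M/\delta}$. In the third case, $\Psi(B)\le e^{-M/\delta}$. Finally, $\E[1-\Psi(B)]\le3Q\bigl(e^{-M/\delta}+2e^{-\beta^2/(8\delta)}\bigr)$.
\end{proof}

\begin{lemma}[Extrapolation and smoothing]\label{lem:extra}
For each integer $m\ge1$ there is a finitely supported signed measure $\lambda$ on $[1,2]$ such that $\rho=[0]-\lambda$ annihilates all polynomials of degree at most $m$, and $|\lambda|,|\rho|\le12^m$. If $r\ge2$, $\nu(m+1)\ge4e^{57}r$ and $G$ is standard normal, then
\[
\Bigl\|\int\exp\Bigl(\frac{yG}{\sqrt\nu}-\frac{y^2}{2\nu}\Bigr)\rho(\dd y)\Bigr\|_r\le2e^{-25(m+1)} .
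\]
\end{lemma}

\begin{proof}
Let $\lambda$ be Lagrange extrapolation to $0$ from the nodes $1+l/m$, $0\le l\le m$. The $l$th weight has modulus at most $(2m)^m/(l!\,(m-l)!)$. Thus $|\lambda|\le(4m)^m/m!\le11^m$ and $|\rho|\le12^m$.

In terms of the Hermite polynomials $\mathrm{He}_n$, the random variable in the statement is
\[
\sum_{n>m}\frac{\mathrm{He}_n(G)}{n!\,\nu^{n/2}}\int y^n\rho(\dd y).
\]
Gaussian hypercontractivity \citep{Nelson} gives $\|\mathrm{He}_n(G)\|_r\le r^{n/2}\sqrt{n!}$. Since $n!\ge(n/e)^n$, the norm is at most
\[
12^m\sum_{n>m}\Bigl(\frac{4er}{\nu n}\Bigr)^{n/2}\le12^m\sum_{n>m}e^{-28n}\le2e^{-25(m+1)}.\qedhere
\]
\end{proof}

\begin{lemma}[Small balls have positive probability]\label{lem:support}
For all $s,\kappa>0$, we have $\PP(|X_s|\le\kappa)>0$.
\end{lemma}

\begin{proof}
Choose $h\in(0,s)$ with $2d\,e^{-\kappa^2/(8d\Lambda h)}\le\frac12$. Then choose $z$ with $\PP(|X_{s-h}-z|\le\kappa/2)>0$, and let $u=-(z/h)\one_{(s-h,s]}$. The equivalent measure $\cE^X(u)\PP$ agrees with $\PP$ on $\cF_{s-h}$. Under it, $X_s-X_{s-h}+z$ is a martingale increment. By \eqref{eq:tail}, this increment has norm at most $\kappa/2$ with conditional probability at least $\frac12$ given $\cF_{s-h}$.
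\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:loop}]
Lemma~\ref{lem:support} shows that $\PP(A)>0$ when $T>2\delta$. We work under $\PP(\cdot\mid A)$, and shift time so that the window $[T-2\delta,T]$ becomes $[0,2\delta]$. On this window $X$ is still a driftless market satisfying Assumption~\ref{ass:loop}, and $|X_0|\le\sqrt\delta$. Lemma~\ref{lem:drift}(ii) applies to the original portfolios $H$, with conditioning on the new $\cF_0$. Throughout, $c$ and $C$ denote positive constants depending only on $(d,p,\Lambda,\eta)$.

\medskip\noindent\textbf{Step 1: constants.}
Let $q=p/(p-1)$, and put
\[
r=2q,\qquad w=\tfrac1{24},\qquad\Theta=4e^{57}r/\eta,\qquad L=12\Theta+48r,\qquad M=4r(L+1).
\]
Then $2L+2\le25\Theta$. Choose an integer $n_0\ge2$ with $w^22^{n_0}\ge16M$. Let $C_0,c_0$ be given by Lemma~\ref{lem:tube} for this $M$ and for $\beta=w/(4n_0)$. Choose $\Xi>C_0$ with
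\begin{equation}\label{eq:Xi}
\eta(\Xi-C_0)^2/4\ge C_0+25\Theta .
\end{equation}
The radius $R$ is chosen in Step 3. We require $\delta_*\le w^2$ and $\delta_*^7\le w^2/(4M)$, and we decrease $\delta_*$ once more in Step 8. Fix $\xi\in[\Xi/\delta,2\Xi/\delta]$.

Let $B=B^I$ and $N=X-X_0-B$ be as in Lemma~\ref{lem:couple}. Define
\[
\tau=\inf\{t\ge0:|X_t|\ge R\},\qquad \bar N^j_t=\int_0^t\one_{\{|X_s|\le R,\ X_s\notin U_j\}}\,\dd N^j_s\quad(j=1,2,3).
\]
By Assumption~\ref{ass:loop}, $\langle\bar N^j\rangle_t\le\delta^7t$. Also, $N^j=\bar N^j$ until the earlier of $\tau$ and the first entry of $X$ into $U_j$.

\medskip\noindent\textbf{Step 2: mixtures on dyadic intervals.}
For $k\ge0$, put
\[
\delta_k=2^{-k}\delta,\qquad t_k=2\delta_k,\qquad J_k=(t_{k+1},t_k],\qquad m_k=\lfloor\Theta/\delta_k\rfloor .
\]
The interval $J_k$ has length $\delta_k$, and larger $k$ means earlier time. Let $j_k\in\{1,2,3\}$ be congruent to $k+1$ modulo $3$. Put $v_k=e_{j_k}\one_{J_k}/\delta_k$, so that $\|v_k\|^2=1/\delta_k$.

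Let $\Psi_k$ be the cutoff of Lemma~\ref{lem:tube} on $J_k$, with coefficients $c_\theta$. Write $\theta'=(\theta+\xi e_1)\one_{J_k}$, and define the mixture
\[
\sT_k=\sum_\theta c_\theta\,e^{-\|\theta'\|^2/2}\,[\ii\theta'],
\qquad\text{so that}\qquad
\cE^B(\sT_k)=e^{\ii\xi(B^1_{t_k}-B^1_{t_{k+1}})}\,\Psi_k(B).
\]
For $k\ge1$, let $\lambda_k,\rho_k$ be given by Lemma~\ref{lem:extra} with $m=m_k$. Set $\lambda_0=0$ and $\rho_0=[0]$. Define
\[
\sS_k=\int\sT_k*[yv_k]\,\lambda_k(\dd y),\qquad \sD_k=\int\sT_k*[yv_k]\,\rho_k(\dd y).
\]
Then $\sT_k=\sS_k+\sD_k$ and $\sD_0=\sT_0$.

Since $\xi\le2\Xi/\delta_k$, there is a constant $C_1$, independent of $k$ and $\delta$, such that each of $\sT_k,\sS_k,\sD_k$ has total variation at most $e^{C_1/\delta_k}$ and is supported on $\{\|u\|^2\le C_1/\delta_k\}$. For Brownian motion we have bounds that do not involve $C_1$. Indeed, $|\cE^B(\sT_k*[yv_k])|\le\cE^B(yv_k)$ by Lemma~\ref{lem:drift}(iii). Hence
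\begin{equation}\label{eq:Bbounds}
|\cE^B(\sT_k)|\le1,\qquad \|\cE^B(\sS_k)\|_{6r},\ \|\cE^B(\sD_k)\|_{6r}\le12^{m_k}e^{12r/\delta_k}\le e^{L/(4\delta_k)} .
\end{equation}

\medskip\noindent\textbf{Step 3: a rough bound for products.}
By \eqref{eq:tail}, $\PP(\tau\le t_l)\le2d\exp(-(R-1)^2/(4d\Lambda\delta_l))$ for $R\ge1$. Put $C_2=2C_1(1+3r\Lambda)$. Since $\delta_l\le1$, we can fix $R\ge1$, independently of $\delta$, such that
\begin{equation}\label{eq:exit}
\PP(\tau\le t_l)\le\exp\bigl(-\max\{M,\,6r(C_2+1)\}/\delta_l\bigr)\qquad\text{for all }l\ge0 .
\end{equation}
Let $k\ge0$. Let $\mu$ be a convolution of factors $\mu_n\in\{\sT_n,\sS_n,\sD_n\}$ over finitely many distinct indices $n$, with $\mu_n=\sT_n$ whenever $n>k+1$. We claim that
\begin{equation}\label{eq:rough}
\|\cE^X(\mu)\|_{2r}\le2e^{L/\delta_k}.
\end{equation}

We have $\sum_{n\le k+1}1/\delta_n\le4/\delta_k$. By \eqref{eq:Bbounds} and independence of increments, every subproduct of the variables $\cE^B(\mu_n)$ therefore has $L^{6r}$ norm at most $e^{L/\delta_k}$. Since $\alpha\ge I$ before $\tau$, Lemma~\ref{lem:couple} gives $\|\cE^X(\mu)\one_{\{\tau>t_0\}}\|_{2r}\le e^{L/\delta_k}$. For $l\ge0$, H\"older's inequality gives
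\[
\|\cE^X(\mu)\one_{\{\tau\in J_l\}}\|_{2r}\le
\Bigl\|\one_{\{\tau>t_{l+1}\}}\prod_{n>l}\cE^X(\mu_n)\Bigr\|_{6r}\,
\Bigl\|\prod_{n\le l}\cE^X(\mu_n)\Bigr\|_{6r}\,\PP(\tau\le t_l)^{1/(6r)} .
\]
The first factor is at most $e^{L/\delta_k}$, again by Lemma~\ref{lem:couple}. The second is at most $e^{C_2/\delta_l}$, by Lemma~\ref{lem:drift}(i) and $\sum_{n\le l}1/\delta_n\le2/\delta_l$. The third is at most $e^{-(C_2+1)/\delta_l}$. Since $\tau>0$ and $\sum_le^{-1/\delta_l}\le1$, summing over $l$ proves \eqref{eq:rough}.

\medskip\noindent\textbf{Step 4: extra variance makes $\sD_k$ small.}
Fix $k$, write $j=j_k$, and let $\Sigma_t=I+\eta\,e_je_j^\top\one_{J_k}(t)$. We claim that
\begin{equation}\label{eq:gain}
\|\cE^{B^\Sigma}(\sD_k)\|_r\le2e^{-25\Theta/\delta_k}.
\end{equation}

For $k=0$ we have $j=1$, and
\[
e^{-\|\theta'\|^2/2}\,|\cE^{B^\Sigma}(\ii\theta')|=\exp\Bigl(-\frac{\eta}{2(1+\eta)}\int_{J_0}(\theta^1+\xi)^2\,\dd t\Bigr)\le e^{-\eta(\Xi-C_0)^2/(4\delta)} .
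\]
Sum against $|c_\theta|$ and use \eqref{eq:Xi}.

For $k\ge1$, the norm depends only on the law of $B^\Sigma$. We may therefore realize its increments on $J_k$ as those of $B'+\sqrt\eta\,We_j$, where $B'$ and $W$ are independent Brownian motions of dimensions $d$ and $1$. Put $\nu=\eta\delta_k$ and $G=(W_{t_k}-W_{t_{k+1}})/\sqrt{\delta_k}$. For a control $u$ on $J_k$, the covariation of $\int u\cdot\dd B'+yG/\sqrt\nu$ with $B^\Sigma$ has density $u+yv_k$. Gaussian conditioning thus gives
\[
\cE^{B^\Sigma}(u+yv_k)=\E\Bigl[\cE^{B'}(u)\,e^{yG/\sqrt\nu-y^2/(2\nu)}\,\Big|\,B^\Sigma\Bigr].
\]
Integrate against $\sT_k(\dd u)\rho_k(\dd y)$. The expression inside the conditional expectation becomes the product of $\cE^{B'}(\sT_k)$, which has modulus at most one, and the random variable of Lemma~\ref{lem:extra}. That lemma applies because $\nu(m_k+1)\ge\eta\Theta$. This proves \eqref{eq:gain}.

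\medskip\noindent\textbf{Step 5: a shift on $J_{k+1}$ keeps the prices in $V_{j_k}$ during $J_k$.}
Again write $j=j_k$. Let $y\in[1,2]$ and $y'\in[0,2]$, and let $h$ be the primitive of $yv_{k+1}+y'v_k$. We claim that, almost surely on the event
\begin{equation}\label{eq:good}
\{\tau>t_k\}\cap\{\osc_{[0,t_k]}(B-h)\le w\}\cap\{\osc_{[0,t_k]}(\bar N)\le w\},
\end{equation}
we have $X_t\in V_j$ for all $t\in J_k$.

The coordinate $h^{j+1}$ is nondecreasing and equals $y$ from time $t_{k+1}$ on. The coordinate $h^{j+2}$ is zero, and $h^j$ is zero up to $t_{k+1}$. Let $\sigma=t_k\wedge\inf\{t\ge0:X_t\in U_{j+1}\cup U_{j+2}\}$. Since $X=X_0+B+N$ and $3w=\frac18$, Step 1 gives
\begin{equation}\label{eq:confine}
|X^{j+1}_t-h^{j+1}_t|\le\tfrac18,\qquad|X^{j+2}_t|\le\tfrac18\qquad\text{for }t\le\sigma .
\end{equation}

Suppose that $\sigma<t_k$. By \eqref{eq:confine}, $X_\sigma$ is not in the closure of $U_{j+1}$. It is therefore in the closure of $U_{j+2}$, which means that $X^j_\sigma\ge\frac12$ and $|X^{j+1}_\sigma|\le\frac14$. It follows that $h^{j+1}_\sigma\le\frac38$. Hence $\sigma<t_{k+1}$, and $X^{j+1}_t\le\frac12$ for all $t\le\sigma$. So $X$ has not entered $U_j$ by time $\sigma$, and $N^j_\sigma=\bar N^j_\sigma$. This gives $|X^j_\sigma|\le\frac18$, a contradiction. Thus $\sigma=t_k$, and the claim follows from \eqref{eq:confine}.

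\medskip\noindent\textbf{Step 6: the main estimate.}
Let $\bar n\ge k+n_0$, and put
\[
\sA_k=\sT_{\bar n}*\dots*\sT_{k+2}*\sS_{k+1}*\sD_k .
\]
This mixture lives on $[0,t_k]$. We claim that, uniformly in $\bar n$,
\begin{equation}\label{eq:main}
\|\cE^X(\sA_k)\|_r\le Ce^{-(L+2)/\delta_k}.
\end{equation}
Partition the sample space into the three $\cF$-measurable events
\[
E_1=\{\tau\le t_k\},\qquad E_2=\{\tau>t_k,\ X_t\in V_{j_k}\text{ for all }t\in J_k\},\qquad E_3=(E_1\cup E_2)^c .
\]

\emph{The event $E_1$.} H\"older's inequality, \eqref{eq:rough} and \eqref{eq:exit} give
\[
\|\cE^X(\sA_k)\one_{E_1}\|_r\le2e^{L/\delta_k}e^{-M/(2r\delta_k)}=2e^{-(L+2)/\delta_k}.
\]

\emph{The event $E_2$.} Here $\alpha\ge\Sigma$ almost everywhere on $[0,t_k]$, with $\Sigma$ as in Step 4. Before $J_k$, the process $B^\Sigma$ is a standard Brownian motion. Lemma~\ref{lem:couple}, independence of increments, \eqref{eq:Bbounds} and \eqref{eq:gain} give
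\[
\|\cE^X(\sA_k)\one_{E_2}\|_r\le e^{L/\delta_k}\cdot2e^{-25\Theta/\delta_k}\le2e^{-(L+2)/\delta_k}.
\]

\emph{The event $E_3$.} Here $\alpha\ge I$ almost everywhere on $[0,t_k]$. Put $\Psi=\prod_{l=k}^{\bar n}\Psi_l$. By Lemmas~\ref{lem:couple} and~\ref{lem:drift}(iii),
\[
\|\cE^X(\sA_k)\one_{E_3}\|_r\le|\lambda_{k+1}|\,|\rho_k|\ \sup_{y,y'}\bigl\|\cE^B(v)\,\Psi(B-h)\,\one_{E_3}\bigr\|_r ,
\]
where $y,y',h$ are as in Step 5 and $v=yv_{k+1}+y'v_k$. We have $|\lambda_{k+1}||\rho_k|\le e^{9\Theta/\delta_k}$ and $\|v\|^2\le12/\delta_k$. By Step 5, one of the two oscillations in \eqref{eq:good} exceeds $w$ on $E_3$. Use Lemma~\ref{lem:drift}(iii) for the first and H\"older's inequality for the second. This gives
\begin{equation}\label{eq:E3}
\|\cE^X(\sA_k)\one_{E_3}\|_r\le e^{L/\delta_k}\Bigl(\E\bigl[\Psi(B)\one_{\{\osc_{[0,t_k]}(B)>w\}}\bigr]^{\frac1{2r}}+\PP\bigl(\osc_{[0,t_k]}(\bar N)>w\bigr)^{\frac1{2r}}\Bigr).
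\end{equation}
By \eqref{eq:tail}, the last probability is at most $6e^{-w^2/(4\delta^7\delta_k)}\le6e^{-M/\delta_k}$.

If $\osc_{[0,t_k]}(B)>w$, then either $\osc_{[0,t_{k+n_0}]}(B)>w/2$, or $\osc_{J_l}(B)>2\beta$ for some $l$ with $k\le l<k+n_0$. The first case has probability at most $6e^{-w^22^{n_0}/(16\delta_k)}\le6e^{-M/\delta_k}$. By Lemma~\ref{lem:tube}, the second contributes at most $n_0C_0e^{-M/\delta_k}$ to the expectation in \eqref{eq:E3}. Since $M/(2r)=2L+2$, this proves \eqref{eq:main}.

\medskip\noindent\textbf{Step 7: proof of \eqref{eq:resolution}.}
Let $H\in\cH_m(T)$. Choose $n\ge1$ with $m_n\ge m$, and let $\bar n\ge n+n_0$. For $0\le k\le n$, define
\[
\Pi_k=\sT_{\bar n}*\dots*\sT_{k+1}*\sD_k*\dots*\sD_0 .
\]
The mixture $\Pi_n$ has the convolution factor $\int[yv_n]\,\rho_n(\dd y)$, and $\rho_n$ annihilates polynomials of degree at most $m$. By Lemma~\ref{lem:drift}(ii),
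\begin{equation}\label{eq:orth}
\E[H\cE^X(\Pi_n)\mid\cF_0]=0 .
\end{equation}
Since $\sT_{k+1}-\sD_{k+1}=\sS_{k+1}$, we have $\Pi_k-\Pi_{k+1}=\sA_k*\sD_{k-1}*\dots*\sD_0$. H\"older's inequality with $1/q=2/r$, together with \eqref{eq:main} and \eqref{eq:rough}, yields
\begin{equation}\label{eq:telescope}
\|\cE^X(\Pi_0)-\cE^X(\Pi_n)\|_q\le C\sum_{k\ge0}e^{-2/\delta_k}\le C\delta^3 .
\end{equation}
This bound does not depend on $n$ or $\bar n$.

It remains to identify $\cE^X(\Pi_0)$. By \eqref{eq:tail}, outside an event of probability at most $Ce^{-c/\delta}$, we have $|X|<\frac12$ throughout $[0,t_0]$, and then $N^1_{t_0}=\bar N^1_{t_0}$. Also $\langle\bar N^1\rangle_{t_0}\le2\delta^8$ and $\langle N^1\rangle_{t_0}\le2(\Lambda+1)\delta$. The Burkholder--Davis--Gundy and H\"older inequalities therefore give
\begin{equation}\label{eq:Nsmall}
\|N^1_{t_0}\|_{\max\{p,q\}}\le C\delta^4 .
\end{equation}
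Put $Z=e^{\ii\xi(X^1_{t_0}-X^1_0)}$. Since $\sD_0=\sT_0$,
\[
\cE^B(\Pi_0)=e^{\ii\xi(B^1_{t_0}-B^1_{t_{\bar n+1}})}\prod_{k=0}^{\bar n}\Psi_k(B).
\]
Use Lemma~\ref{lem:couple} on $\{\tau>t_0\}$ and \eqref{eq:rough} on its complement. We obtain
\[
\|\cE^X(\Pi_0)-Z\|_q\le\Bigl\|1-\prod_{k=0}^{\bar n}\Psi_k(B)\Bigr\|_q+\xi\|N^1_{t_0}\|_q+\xi\|B^1_{t_{\bar n+1}}\|_q+3e^{L/\delta}\,\PP(\tau\le t_0)^{1/r}.
\]
The first term is at most $(C_0\sum_ke^{-c_0/\delta_k})^{1/q}\le C\delta^3$. The second and fourth are at most $C\delta^3$, by \eqref{eq:Nsmall} and \eqref{eq:exit}. The third is at most $\delta^3$ once $\bar n$ is large.

With \eqref{eq:telescope}, this gives $\|Z-\cE^X(\Pi_n)\|_q\le C\delta^3$. By \eqref{eq:orth},
\[
\bigl|\E[He^{\ii\xi X^1_{t_0}}]\bigr|=\bigl|\E\bigl[He^{\ii\xi X^1_0}\bigl(Z-\cE^X(\Pi_n)\bigr)\bigr]\bigr|\le C\delta^3\|H\|_p .
\]
This is \eqref{eq:resolution}.

\medskip\noindent\textbf{Step 8: proof of \eqref{eq:floor}.}
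Fix a smooth probability density $\phi$ supported in $(\Xi,2\Xi)$, and put $f(x)=\int e^{\ii sx}\phi(s)\,\dd s$. Then $f$ is a Schwartz function. Inserting a factor $e^{-\epsilon x}$ and letting $\epsilon\downarrow0$ shows that
\[
\int_0^\infty xf(x)\,\dd x=-\int s^{-2}\phi(s)\,\dd s<0 .
\]
Let $F=(X^1_{t_0}-K)^+$ and $G=f((X^1_{t_0}-K)/\delta)$. Averaging \eqref{eq:resolution} over $\xi$ gives $|\E[HG]|\le C\delta^3\|H\|_p$ for all $H\in\cH(T)$.

Put $Y=X^1_0+B^1_{t_0}-K$. By \eqref{eq:Nsmall}, $\|F-Y^+\|_p\le C\delta^4$ and $\|G-f(Y/\delta)\|_q\le C\delta^3$. Given $\cF_0$, the variable $Y$ is normal with variance $2\delta$ and mean $z=X^1_0-K$, where $|z|\le2\sqrt\delta$. Let $g$ be the centered normal density with variance $2\delta$. Then $g\le C\delta^{-1/2}$, $|g'|\le C\delta^{-1}$ and $g(z)\ge c\,\delta^{-1/2}$. Hence $\E|f(Y/\delta)|^q\le C\delta^{1/2}$, and
\[
\E[Y^+f(Y/\delta)\mid\cF_0]=\delta^2\int_0^\infty xf(x)\,g(\delta x-z)\,\dd x=\delta^2g(z)\int_0^\infty xf(x)\,\dd x+O(\delta^2).
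\]
For small $\delta_*$, it follows that $|\E[FG]|\ge c\,\delta^{3/2}$ and $\|G\|_q\le C\delta^{1/(2q)}$. Since $\|H\|_p\le\|F-H\|_p+C$, we obtain
\[
c\,\delta^{3/2}\le|\E[(F-H)G]|+|\E[HG]|\le C\delta^{1/(2q)}\|F-H\|_p+C\delta^3 .
\]
Thus $\|F-H\|_p\ge c\,\delta^{3/2-1/(2q)}=c\,\delta^{1+1/(2p)}$ when $\delta_*$ is small. This norm is taken under $\PP(\cdot\mid A)$. Multiplying by $\PP(A)^{1/p}$ gives \eqref{eq:floor}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
\textbf{Step 1: removing the drift.}
On $[0,T]$, Girsanov's theorem gives an equivalent measure $\mathbb Q$ under which $X$ is driftless. This does not change $\alpha$ or $\cH(T)$. By \eqref{eq:expmom}, $\dd\mathbb Q/\dd\PP$ has moments of all orders. With $p_1=(1+p)/2$, H\"older's inequality gives $\|\cdot\|_{L^{p_1}(\mathbb Q)}\le C\|\cdot\|_{L^p(\PP)}$, where $C$ may depend on the market and on $T$. It therefore suffices to treat driftless markets and the exponent $p_1$.

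\medskip\noindent\textbf{Step 2: inserting loops.}
Let $a\in\mathcal A$, with $\Lambda_0^{-1}I\le a\le\Lambda_0I$, and let $\eta\in(0,1]$. Take $R\ge1$ and $\delta_*$ from Theorem~\ref{thm:loop} for the parameters $(d,p_1,3\Lambda_0^2,\eta)$. Fix $\delta\le\delta_*$ with $\varepsilon:=\delta^7\le\eta$. Choose $\ell>0$ so small that $2\delta\ell^2<T_0$, that $2R\ell\sqrt{\Lambda_0}<\frac14$, and that $|a(x)-a(x')|\le\eta$ whenever $|x-x'|\le2R\ell\sqrt{\Lambda_0}$.

For each $j\le d$ and $n\in\mathbb Z$, choose a point $z_{j,n}$ whose $j$th coordinate is $n\ell\sqrt{\delta/\Lambda_0}$. Hyperplanes are unbounded, so we can choose these points successively with mutual distances at least one. For each $z=z_{j,n}$, choose a matrix $P_z$ with
\[
P_zP_z^\top=a(z),\qquad P_z^\top e_j=\sqrt{a^{jj}(z)}\,e_1 .
\]
Such a matrix is obtained by multiplying $a(z)^{1/2}$ on the right by an orthogonal matrix. Put $y_z(x)=\ell^{-1}P_z^{-1}(x-z)$. The ellipsoids $\{|y_z|\le2R\}$ are disjoint.

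Let $\chi:\R^d\to[0,1]$ be smooth, equal to one on $\{|y|\le R\}$, and zero on $\{|y|\ge2R\}$. On each ellipsoid, with $y=y_z(x)$ and $a_\eta$ as in \eqref{eq:example}, set
\[
a'(x)=(1-\chi(y))\,a(x)+\chi(y)\,P_z\bigl(a_\eta(y)+\tfrac\varepsilon2I\bigr)P_z^\top .
\]
Elsewhere set $a'=a$. The maps $y_z$ have a common Lipschitz constant, so $a'$ is uniformly continuous. Moreover,
\[
\Lambda_0^{-1}I\le a'\le\tfrac52\Lambda_0I,\qquad\sup|a'-a|\le(1+2\Lambda_0)\eta .
\]

\medskip\noindent\textbf{Step 3: every nearby market has positive floors.}
Let $X$ be driftless with $|\alpha_t-a'(X_t)|\le\gamma':=\varepsilon/(2\Lambda_0)$. Fix $j$, $K$ and $T\ge T_0$. Choose $z=z_{j,n}$ with $|K-z^j|\le\ell\sqrt{\delta/\Lambda_0}$, and put $Y_t=y_z(X_{\ell^2t})$.

The covariance density of $Y$ is $\alpha^Y_t=P_z^{-1}\alpha_{\ell^2t}P_z^{-\top}$. It lies between $(3\Lambda_0^2)^{-1}I$ and $3\Lambda_0^2I$. When $|Y_t|\le R$, it satisfies
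\[
a_\eta(Y_t)\le\alpha^Y_t\le a_\eta(Y_t)+\varepsilon I .
\]
Thus $Y$ satisfies Assumption~\ref{ass:loop} with parameters $(\eta,\delta^7,R)$. The portfolio class of $Y$ at maturity $T/\ell^2>2\delta$ equals that of $X$ at maturity $T$. Also,
\[
(X^j_T-K)^+=\ell\sqrt{a^{jj}(z)}\,\bigl(Y^1_{T/\ell^2}-K'\bigr)^+,\qquad K'=\frac{K-z^j}{\ell\sqrt{a^{jj}(z)}},\qquad|K'|\le\sqrt\delta .
\]
By Theorem~\ref{thm:loop}, this call has a positive floor.

Let $\mathcal G_{p,T_0}$ be the union, over all $a$ and $\eta$, of the open balls in $\mathcal A$ with center $a'$ and radius $\gamma'$. This set is open. It is dense because $\eta$ can be arbitrarily small. Both assertions of the theorem now follow from the triangle inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:crp}]
The set $\mathcal A$ is open in a Banach space, so Baire's theorem shows that $\bigcap_{n\ge1}\mathcal G_{1+1/n,\,1/n}$ is a dense $G_\delta$ set. The first claim follows because $\err_p$ is nondecreasing in $p$. For the second, subtract from a call its orthogonal projection onto the $L^2$ closure of $\cH(T)$. The difference is nonzero and orthogonal to $\cH(T)$. It can be replicated by Proposition~\ref{prop:standard}(i).
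\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
For (i), apply \eqref{eq:floor} with $K=0$ and $\delta<\min\{\delta_*,T/2\}$. Now let $x_0=0$, and apply Theorem~\ref{thm:loop} with $p=2$ and $\delta=T/2$. Then $\PP(A)=1$, and \eqref{eq:floor} gives the lower bound in (ii).

For the upper bound, expand $G^+=\sum_nc_n\mathrm{He}_n(G)/\sqrt{n!}$, where $G$ is standard normal. Two integrations by parts give $c_n=\mathrm{He}_{n-2}(0)/\sqrt{2\pi\,n!}$ for $n\ge2$. Odd Hermite polynomials vanish at zero, and $\mathrm{He}_{2k}(0)^2/(2k)!=\binom{2k}k4^{-k}$. Hence $c_n^2\le Cn^{-5/2}$ for $n\ge2$. Let $S_n$ be the signature coordinate of the word consisting of $n$ letters $1$. Put
\[
H=\sqrt T\sum_{n=0}^mc_n\sqrt{n!}\;T^{-n/2}S_n,\qquad m=\Bigl\lfloor\frac1{256\,d\,T}\Bigr\rfloor .
\]

Let $E=\{\sup_{t\le T}|W_t|<\frac12\}$. By \eqref{eq:tail}, $\PP(E^c)\le2d\,e^{-1/(8dT)}$. On $E$ we have $X=W$ up to time $T$, so $S_n=T^{n/2}\mathrm{He}_n(W^1_T/\sqrt T)/n!$. Therefore
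\[
\E\bigl[|(X^1_T)^+-H|^2\one_E\bigr]\le T\sum_{n>m}c_n^2\le CTm^{-3/2}\le CT^{5/2}.
\]
The variables $S_n$ are the Taylor coefficients of $z\mapsto\cE(zX^1)_T$. By \eqref{eq:expmom}, this function has $L^4$ norm at most $e^{4|z|^2T}$. Cauchy's estimate on the circle $|z|^2=n/T$ gives $\sqrt{n!}\,T^{-n/2}\|S_n\|_4\le e^{4n}$. Thus $\|H\|_4\le2\sqrt T\,e^{4m}$, and
\[
\bigl\|\bigl((X^1_T)^+-H\bigr)\one_{E^c}\bigr\|_2\le Ce^{4m}e^{-1/(32dT)}\le Ce^{-1/(64dT)} .
\]
This proves (ii).

For (iii), take $\kappa=2\Xi$. The real part of \eqref{eq:resolution} shows that the projection of $F_T$ onto the closure of $\cH(T)$ has $L^2$ norm at most $CT^3$. Hence $\err_2(F_T)^2=\E F_T^2-O(T^6)$. Finally, $\E F_T^2=\frac12+\frac12e^{-2\kappa^2/T}+O(\PP(E^c))$, which tends to $\frac12$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:standard}]
The martingale problem with a bounded, continuous, positive definite covariance has a unique solution \citep[Theorem 7.2.1]{SV}. Uniqueness in law implies the predictable representation property in the natural filtration \citep{JY}. This gives (i).

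For (ii), the shuffle identity shows that the span of the Stratonovich signature is an algebra. It contains the constants and the variables $\int_0^Tt^n\,\dd X^j_t$, which generate $\cF^X_T$. These variables have Gaussian tails by \eqref{eq:tail}. Polynomials are dense in $L^p$ for any finite-dimensional law with an exponential moment. Martingale convergence along finite subfamilies then gives (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oneway}]
The process $Y=(X^2,\dots,X^d)$ is now a Brownian motion orthogonal to $X^1$, and $\langle X^1\rangle$ is $\cF^Y_T$-measurable on $[0,T]$. Let $F\in L^2(\cF^X_T)$ be orthogonal to $\cH(T)$, and let $f,g$ be real step functions with values in $\R$ and $\R^{d-1}$.

By \eqref{eq:expmom}, the map $z\mapsto\cE(z\int f\,\dd X^1+z\int g\cdot\dd Y)_T$ is entire with values in $L^2$. Its Taylor coefficients lie in $\cH(T)$. Hence $F$ is orthogonal to $\cE(\int f\,\dd X^1)_T\,\cE(\int g\cdot\dd Y)_T$.

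The Brownian exponentials $\cE(\int g\cdot\dd Y)_T$ span a dense subspace of $L^3(\cF^Y_T)$, and $F\cE(\int f\,\dd X^1)_T\in L^{3/2}$. The compensator in $\cE(\int f\,\dd X^1)_T$ is bounded and $\cF^Y_T$-measurable. It follows that $\E[F\zeta\exp(\int_0^Tf\,\dd X^1)]=0$ for every bounded $\cF^Y_T$-measurable $\zeta$. By uniqueness of Laplace transforms, $F\zeta$ is orthogonal to every bounded function of finitely many increments of $X^1$. The monotone class theorem gives $F=0$.
\end{proof}

\end{document}
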